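# A SHORT CONVERGENCE PROOF FOR PARALLEL PROXIMAL METHODS WITH FIXED POINT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakurai, Jimba, and Iiduka analyzed two parallel proximal methods that minimize a sum of continuous convex functions over the common fixed points of firmly nonexpansive mappings in a Hilbert space. Their theorems assume bounded proximal iterates and suitable vanishing step sizes. We give short, self-contained proofs of both theorems with no additional hypothesis. The proofs track a single number, a penalized objective value, which controls feasibility and optimality together. They need neither a case distinction on Fejér monotonicity nor a bound on subgradients.

**Keywords.** Fixed point; Halpern algorithm; Krasnosel'skiĭ-Mann algorithm; Penalized objective; Proximity operator.

**2020 Mathematics Subject Classification.** 47J25, 65K05, 90C25.

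## 1. INTRODUCTION

This paper concerns convex minimization over the common fixed points of finitely many firmly nonexpansive mappings. Building on Iiduka's subgradient methods [5] and incremental proximal methods [6], Sakurai, Jimba, and Iiduka [8] proposed two parallel algorithms for this problem. Assuming bounded proximal iterates and certain step-size conditions, they obtained two theorems. The Krasnosel'skiĭ-Mann type algorithm has a subsequence converging weakly to a solution, and the whole sequence converges strongly if one summand is strongly convex, or strictly convex in finite dimensions [8, Theorem 3.1]. For the Halpern type algorithm, every weak sequential cluster point is a solution [8, Theorem 3.2].

The proofs in [8] are the only earlier proofs of these theorems known to us. The first distinguishes whether or not the iterates are eventually Fejér monotone. Each case takes a four-part lemma, which establishes feasibility and optimality separately and uses a subgradient bound to transfer function values from the proximal points to the iterates. Opial's lemma and a lemma of Maingé [7] are also used. For strong convergence, the reader is referred to a further proof in [5].

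We instead leave each function evaluated at its own proximal point and add the squared residuals divided by twice the step size. Call the resulting number $E_n$. Along any subsequence on which $E_n$ is asymptotically at most the optimal value, all weak cluster points are solutions (Lemma 3.1). For the first algorithm, a telescoping sum produces such a subsequence, and it can be chosen so that no step outside it moves away from a solution. This gives both assertions of [8, Theorem 3.1], under a weaker step-size condition (Theorem 3.1). For the second algorithm, the same lemma applies to the whole sequence (Theorem 3.2).

Several ingredients are known. The one-step inequality is a regrouping of the computation in [8, Lemma 3.1], and the estimate of successive Halpern iterates follows [6, 8], shortened by the classical resolvent identity. Both are proved here in full. Penalized objectives, and the sorting of indices by comparison with the optimal value, are familiar from finite-dimensional bilevel optimization; see Cabot [2], Solodov [9], and Helou and Simões [4]. The induction that ends the proof of Theorem 3.1 is the elementary idea behind the sequence lemmas of Maingé [7] and He and Yang [3]. Our contribution is the choice of $E_n$ for these algorithms and the reduction of both theorems to one lemma about it.

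## 2. MATHEMATICAL PRELIMINARIES

### 2.1. Notation and definitions

Throughout, $H$ is a real Hilbert space and $\mathbb N=\{0,1,2,\dots\}$. We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. A *weak cluster point* is the weak limit of a subsequence. For an infinite set $J\subset\mathbb N$, "along $J$" means as $n\to\infty$ with $n\in J$, and $\limsup_{n\in J}$ is understood in the same way.

A mapping $T\colon H\to H$, with fixed point set $\operatorname{Fix}(T)$, is *firmly nonexpansive* if
$$\|Ty-Tx\|^2+\|(y-Ty)-(x-Tx)\|^2\le\|y-x\|^2\qquad(x,y\in H).\tag{2.1}$$
Such a mapping is nonexpansive, that is, 1-Lipschitz. Expanding the right side shows that (2.1) is equivalent to
$$\langle Ty-Tx,\,(y-Ty)-(x-Tx)\rangle\ge0\qquad(x,y\in H).\tag{2.2}$$

A function $g\colon H\to\mathbb R$ is *strongly convex* with constant $\beta>0$ if
$$g(tx+(1-t)y)+\tfrac\beta2t(1-t)\|x-y\|^2\le tg(x)+(1-t)g(y)\qquad(x,y\in H,\ 0<t<1).$$

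Let $g\colon H\to\mathbb R$ be continuous and convex, and let $\gamma>0$. The minimizer of $\gamma g+\frac12\|\cdot-v\|^2$ is denoted by $\operatorname{Prox}_{\gamma g}(v)$. Our proofs quote only the following textbook facts [1, Chapters 2, 4, 9, and 12].

- **(P1)** $\operatorname{Prox}_{\gamma g}$ is nonexpansive. Moreover, $y=\operatorname{Prox}_{\gamma g}(v)$ if and only if $\langle x-y,v-y\rangle\le\gamma(g(x)-g(y))$ for all $x\in H$.
- **(P2)** $g$ is weakly lower semicontinuous. It has a continuous affine minorant, so it is bounded below on bounded sets.
- **(P3)** The fixed point set of a nonexpansive mapping on $H$ is convex.
- **(P4)** A bounded sequence in $H$ has a weak cluster point, and it converges weakly if it has only one.

### 2.2. Main problem

**Problem 2.1** ([8, Problem 2.1]). Let $\mathscr I:=\{1,\dots,I\}$ and assume the following.

- **(A1)** Each $T_i\colon H\to H$ $(i\in\mathscr I)$ is firmly nonexpansive, and $X:=\bigcap_{i\in\mathscr I}\operatorname{Fix}(T_i)\ne\emptyset$.
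- **(A2)** Each $f_i\colon H\to\mathbb R$ $(i\in\mathscr I)$ is continuous and convex.

Minimize $f:=\sum_{i\in\mathscr I}f_i$ over $X$.

We put $f^\star:=\inf_Xf\in[-\infty,\infty)$ and $X^\star:=\{x\in X:f(x)=f^\star\}$. The existence of a solution is not assumed; it follows from the proofs.

## 3. PARALLEL ALGORITHMS

Given $x_n\in H$ and $\gamma_n>0$, both algorithms compute
$$y_{n,i}:=\operatorname{Prox}_{\gamma_nf_i}(x_n)\quad(i\in\mathscr I),\qquad u_n:=\frac1I\sum_{i\in\mathscr I}T_iy_{n,i}.\tag{3.1}$$

### 3.1. Krasnosel'skiĭ-Mann type algorithm

The first method of [8] averages the points $\alpha_nx_n+(1-\alpha_n)T_iy_{n,i}$ over $i$, so it can be written as follows.

**Algorithm 1.** Choose $x_0\in H$, $(\alpha_n)\subset[0,1]$, and $(\gamma_n)\subset(0,\infty)$. For $n\in\mathbb N$, compute (3.1) and set
$$x_{n+1}:=\alpha_nx_n+(1-\alpha_n)u_n.$$

**Assumption 3.1.** The sequences $(y_{n,i})_{n\in\mathbb N}$ $(i\in\mathscr I)$ are bounded, $\gamma_n\to0$, and $\sum_n(1-\alpha_n)\gamma_n=\infty$.

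In place of the last condition, [8] requires $0<\liminf\alpha_n\le\limsup\alpha_n<1$ and $\sum_n\gamma_n=\infty$, which together imply it. Hence the next theorem contains [8, Theorem 3.1].

**Theorem 3.1.** *In the setting of Problem 2.1, let $(x_n)$ be generated by Algorithm 1 under Assumption 3.1. Then a subsequence of $(x_n)$ converges weakly to a point of $X^\star$. Moreover, $X^\star$ consists of a single point and $(x_n)$ converges strongly to it under either of the following conditions:*

1. *some $f_j$ is strongly convex;*
2. *$H$ is finite-dimensional and some $f_j$ is strictly convex.*

#### 3.1.1. Proof of Theorem 3.1

Define the residual and the penalized objective value by
$$R_n:=\sum_{i\in\mathscr I}\left(\|x_n-y_{n,i}\|^2+\|y_{n,i}-T_iy_{n,i}\|^2\right),\qquad E_n:=\sum_{i\in\mathscr I}f_i(y_{n,i})+\frac{R_n}{2\gamma_n}.$$
The following lemma does not depend on the update rule, so it serves both algorithms.

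**Lemma 3.1.** *Assume (A1) and (A2). Let $(x_n)$ be any sequence in $H$, let $0<\gamma_n\to0$, and suppose that the sequences $(y_{n,i})_{n\in\mathbb N}$ in (3.1) are bounded.*

*(i) For all $x\in X$ and $n\in\mathbb N$,*
$$\|u_n-x\|^2\le\|x_n-x\|^2-\frac{2\gamma_n}{I}\bigl(E_n-f(x)\bigr).$$

*(ii) If $J\subset\mathbb N$ is infinite and $\limsup_{n\in J}E_n\le f^\star$, then $R_n\to0$ along $J$, the sequence $(x_n)_{n\in J}$ is bounded, and all its weak cluster points lie in $X^\star$.*

*Proof.* (i) By (2.1) with $T_ix=x$, and by (P1) with the inner product written in terms of squared norms,
$$\begin{aligned}
\|T_iy_{n,i}-x\|^2&\le\|y_{n,i}-x\|^2-\|y_{n,i}-T_iy_{n,i}\|^2,\\
\|y_{n,i}-x\|^2&\le\|x_n-x\|^2-\|x_n-y_{n,i}\|^2-2\gamma_n\bigl(f_i(y_{n,i})-f_i(x)\bigr).
\end{aligned}$$
Add these inequalities, average over $i$, and use the convexity of $\|\cdot\|^2$.

(ii) The numbers $E_n$ are bounded above on $J$, and $\sum_if_i(y_{n,i})$ is bounded below by (P2). Hence $R_n=O(\gamma_n)\to0$ along $J$. In particular, $x_n-y_{n,i}\to0$ along $J$, so $(x_n)_{n\in J}$ is bounded.

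Suppose that $x_n\rightharpoonup p$ along an infinite set $K\subset J$. Then $y_{n,i}\rightharpoonup p$, $T_iy_{n,i}\rightharpoonup p$, and $y_{n,i}-T_iy_{n,i}\to0$ along $K$. As in the usual demiclosedness argument, we pass to the limit in (2.2) with $T=T_i$, $y=y_{n,i}$, and $x=p$, and obtain $-\|p-T_ip\|^2\ge0$. Thus $p\in X$. Finally, (P2) gives
$$f(p)\le\liminf_{n\in K}\sum_{i\in\mathscr I}f_i(y_{n,i})\le\limsup_{n\in J}E_n\le f^\star.\qquad\square$$

*Proof of Theorem 3.1.* Put $\lambda_n:=2(1-\alpha_n)\gamma_n/I$, so that $\lambda_n\ge0$ and $\sum_n\lambda_n=\infty$. Lemma 3.1(i) and the convexity of $\|\cdot\|^2$ give
$$\|x_{n+1}-x\|^2\le\|x_n-x\|^2-\lambda_n\bigl(E_n-f(x)\bigr)\qquad(x\in X,\ n\in\mathbb N).\tag{3.2}$$
If $\liminf E_n>f(x)$ for some $x\in X$, summing (3.2) would give $\|x_n-x\|^2\to-\infty$. Therefore $\liminf E_n\le f^\star$.

Let $J$ consist of the indices of a subsequence of $(E_n)$ tending to $\liminf E_n$, together with all $n$ such that $E_n\le f^\star$. Then $J$ is infinite, and
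$$\limsup_{n\in J}E_n\le f^\star,\qquad E_n>f^\star\quad(n\notin J).\tag{3.3}$$
By Lemma 3.1(ii) and (P4), $(x_n)_{n\in J}$ has a weak cluster point in $X^\star$. This proves the first assertion.

Now assume condition 1 or 2. Then $f$ is strictly convex and $X$ is convex by (P3), so $X^\star$ is a single point $x^\star$. By Lemma 3.1(ii) and (P4), $x_n\rightharpoonup x^\star$ and $y_{n,i}\rightharpoonup x^\star$ along $J$.

We claim that $x_n\to x^\star$ along $J$. In finite dimensions this is immediate. If $f_j$ is strongly convex with constant $\beta$, adding the midpoint inequalities for $f_1,\dots,f_I$ gives
$$\frac\beta8\|y_{n,j}-x^\star\|^2\le\frac{E_n+f^\star}{2}-\sum_{i\in\mathscr I}f_i\Bigl(\frac{y_{n,i}+x^\star}{2}\Bigr).$$
By (3.3) and (P2), the upper limit of the right side along $J$ is at most $f^\star-f(x^\star)=0$. Since $x_n-y_{n,j}\to0$ along $J$, the claim follows.

Along $J$ we also have $\|x_{n+1}-x_n\|\le\|u_n-x_n\|\to0$, because $R_n\to0$. So, given $\varepsilon>0$, there is $m\in J$ such that
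$$\|x_{n+1}-x^\star\|\le\varepsilon\tag{3.4}$$
for all $n\in J$ with $n\ge m$. For $n\notin J$, (3.2) and (3.3) give $\|x_{n+1}-x^\star\|\le\|x_n-x^\star\|$. By induction, (3.4) holds for every $n\ge m$. Hence $x_n\to x^\star$. $\square$

**Remark 3.1.** Avoiding subgradients also matters for the generality of the theorem. The proof of [8, Lemma 3.2(iii)] uses a uniform bound on subgradients of $f_i$ at the points $x_n$. In infinite dimensions, (A2) and the boundedness of a sequence do not by themselves give such a bound. For example, $g(\xi):=\sum_{k\ge1}\xi_k^{2k}$ is finite, convex, and lower semicontinuous on $\ell^2$, hence continuous. Yet any subgradient of $g$ at the $k$th unit vector has $k$th coordinate $2k$. The proof above covers such functions.

### 3.2. Halpern type algorithm

The second method of [8] averages the points $\alpha_nz_i+(1-\alpha_n)T_iy_{n,i}$, where the $z_i$ are fixed anchors.

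**Algorithm 2.** Choose $x_0,z_1,\dots,z_I\in H$, $(\alpha_n)\subset(0,1]$, and $(\gamma_n)\subset(0,\infty)$, and put $z:=\frac1I\sum_iz_i$. For $n\in\mathbb N$, compute (3.1) and set
$$x_{n+1}:=\alpha_nz+(1-\alpha_n)u_n.$$

**Assumption 3.2.** The sequences $(y_{n,i})_{n\in\mathbb N}$ $(i\in\mathscr I)$ are bounded, $\gamma_n\to0$, and
$$\begin{aligned}
&\text{(C1)}\ \ \sum_n\alpha_n=\infty,&\qquad&\text{(C2)}\ \ \Bigl|\frac1{\gamma_{n+1}}-\frac1{\gamma_n}\Bigr|=o(\alpha_{n+1}),\\
&\text{(C3)}\ \ \alpha_n=o(\gamma_n),&&\text{(C4)}\ \ \frac{|\alpha_{n+1}-\alpha_n|}{\gamma_{n+1}}=o(\alpha_{n+1}).
\end{aligned}$$

These are conditions (C1)–(C4) of [8, Assumption 3.2]. The two other requirements there, $\alpha_n\to0$ and $|\gamma_{n+1}-\gamma_n|/\gamma_{n+1}^2=o(\alpha_{n+1})$, follow from Assumption 3.2 and are not used below.

**Theorem 3.2.** *In the setting of Problem 2.1, let $(x_n)$ be generated by Algorithm 2 under Assumption 3.2. Then $(x_n)$ is bounded and all its weak cluster points lie in $X^\star$.*

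#### 3.2.1. Proof of Theorem 3.2

We show that $\|x_n-u_n\|=o(\gamma_n)$ and then apply Lemma 3.1 with $J=\mathbb N$.

The sequence $(u_n)$ is bounded because the $T_i$ are nonexpansive. A ball containing $x_0$, $z$, and every $u_n$ contains every $x_n$. Put $s_n:=\|x_{n+1}-x_n\|$, and let $M$ be a common bound for all $s_n$, $\|z-u_n\|$, and $\|x_n-y_{n,i}\|$.

Multiplying the inequality in (P1) by $t_n:=\gamma_{n+1}/\gamma_n$ gives the resolvent identity
$$y_{n,i}=\operatorname{Prox}_{\gamma_{n+1}f_i}\bigl(x_n+(t_n-1)(x_n-y_{n,i})\bigr).$$
Since $\operatorname{Prox}_{\gamma_{n+1}f_i}$ and $T_i$ are nonexpansive, it follows that $\|u_{n+1}-u_n\|\le s_n+M|t_n-1|$. The identity
$$x_{n+2}-x_{n+1}=(1-\alpha_{n+1})(u_{n+1}-u_n)+(\alpha_{n+1}-\alpha_n)(z-u_n)$$
therefore shows that $a_n:=s_n/\gamma_n$ satisfies
$$a_{n+1}\le(1-\alpha_{n+1})a_n+2M\Bigl|\frac1{\gamma_{n+1}}-\frac1{\gamma_n}\Bigr|+M\frac{|\alpha_{n+1}-\alpha_n|}{\gamma_{n+1}}.$$
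In the middle term, one contribution is $M|t_n-1|/\gamma_{n+1}$, and the other comes from replacing $s_n/\gamma_{n+1}$ by $s_n/\gamma_n$.

We treat this recursion in the standard way (cf. [10]). Given $\varepsilon>0$, (C2) and (C4) yield
$$a_{n+1}-\varepsilon\le(1-\alpha_{n+1})(a_n-\varepsilon)$$
for all $n$ from some $N$ on. Since $\prod_{n>N}(1-\alpha_n)=0$ by (C1), we get $\limsup a_n\le\varepsilon$. Thus $s_n=o(\gamma_n)$, and (C3) gives
$$\|x_n-u_n\|\le s_n+M\alpha_n=o(\gamma_n).$$

For each $x\in X$, Lemma 3.1(i) now implies
$$E_n-f(x)\le\frac I2\cdot\frac{\|x_n-u_n\|}{\gamma_n}\bigl(\|x_n-x\|+\|u_n-x\|\bigr)\to0.$$
Hence $\limsup E_n\le f^\star$, and Lemma 3.1(ii) with $J=\mathbb N$ finishes the proof. $\square$

## 4. CONCLUSION

Both convergence theorems of [8] follow, under their original hypotheses, from one lemma on the penalized value $E_n$. Under Assumption 3.1, the Krasnosel'skiĭ-Mann type algorithm satisfies $\liminf E_n\le f^\star$, so some weak cluster point is optimal. Steps with $E_n>f^\star$ do not increase the distance to a solution, which gives strong convergence under strong convexity, or under strict convexity in finite dimensions. Under Assumption 3.2, the Halpern type algorithm satisfies $\limsup E_n\le f^\star$, so every weak cluster point is optimal.
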